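# Optimal Rates for Approximate Graph Stein Statistics without Edge-Exchangeability

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistic AgraSSt of Xu and Reinert assesses a graph generator through a Stein operator estimated from $L$ generated graphs. For edge-exchangeable generators it is known to converge, as $L\to\infty$, to the exact statistic gKSS. We remove the exchangeability assumption and determine the rate.

For an arbitrary generator and a look-up table with $M$ cells, the error is $O(\sqrt{M/L})$, and this is minimax optimal. For exponential random graph models on $n$ vertices, with $N=\binom n2$ vertex pairs, the same estimator converges much faster. In the edge–2-star–triangle model at high temperature its error is $O((NL)^{-1/2}+\log n/(nL))$, and no estimator improves on the first term. Thus $L\gg\log n$ graphs suffice for AgraSSt and gKSS to be asymptotically equivalent. We also treat models with unknown subgraph statistics, and we give error bounds valid at every temperature.

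**MSC2020 Subject Classification.** 62E17, 62C20, 05C80, 82B20

## 1 Introduction

Many graph generators can be sampled but have no accessible probability mass function. The graph kernel Stein statistic gKSS (Xu and Reinert, 2021) tests a model against one observed network, but it requires the conditional edge probabilities of the model. AgraSSt (Xu and Reinert, 2022) replaces these probabilities by a look-up table computed from $L$ generated graphs. Its main guarantee, Theorem 3.3 of that paper, is that $\mathrm{AgraSSt}^2$ consistently estimates $\mathrm{gKSS}^2$ as $L\to\infty$ when the generator is edge-exchangeable.

This guarantee has two limitations. Invariance under all permutations of the edge indicators forces the probability of a graph to depend only on its number of edges, although the original proof uses less symmetry than this. More importantly, the number of vertices is fixed, and the accompanying Chebyshev bound contains variances that are not evaluated. Under the null hypothesis gKSS can be as small as $N^{-1/2}$, so on large graphs the error has to be compared with that scale.

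Later work has addressed related questions. Weckbecker et al. (2022) study the choice of kernel, and Fatima and Reinert (2025) treat specified models with independent edges. Consistency of a table computed from one network is considered by Xu and Reinert (2022) for Bernoulli graphs, and by Reinert and Xu (2024) for exponential random graph models (ERGMs) close to Bernoulli graphs. Minimax theory for kernel Stein discrepancies (Gogolashvili, 2026) concerns a known operator. To our knowledge, no rate for AgraSSt jointly in $n$ and $L$, and no lower bound, is available.

Our contributions are as follows. All upper bounds are for the unmodified look-up table and hold for every kernel.

1. We find the minimax rate for arbitrary generators (Theorem 3.1).
2. For dense Gibbs generators with a spectral gap, we show that the table based on degree sums and common neighbours has effective sample size $NL$ rather than $L$. The number of cells does not enter the leading error term, and that term is optimal (Theorem 3.2, our main result).
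3. For the edge–2-star–triangle model we give bounds at every temperature (Theorem 3.3).

Section 2 fixes the notation and Section 3 states the theorems. Section 4 applies them to ERGMs, and Section 5 lists open questions. Proofs are in Appendix A.

## 2 Background: graph kernel Stein statistics

A graph is a vector $x\in\{0,1\}^N$ indexed by vertex pairs $s$, and $e(x)$ is its number of edges. Setting coordinate $s$ to $y$ gives the graph $x^{(s,y)}$, and $\Delta_sf(x)=f(x^{(s,1)})-f(x^{(s,0)})$. Let $K$ be a kernel on graphs with reproducing kernel Hilbert space $\mathcal H$, and put
$$\kappa=\max_{s,x}\|\Delta_sK(x,\cdot)\|_{\mathcal H}.$$

Probabilities $a=(a_s)$ define the Glauber operator $f\mapsto N^{-1}\sum_s(a_s-x_s)\Delta_sf(x)$. Its supremum over the unit ball of $\mathcal H$ is
$$D(a;x)=\Big\|\frac1N\sum_s(a_s-x_s)\Delta_sK(x,\cdot)\Big\|_{\mathcal H}.$$
For $X\sim q$ with full support, let $q_s(x)=\mathbb P(X_s=1\mid X_{-s}=x_{-s})$. Then $\mathrm{gKSS}(x)=D((q_s(x));x)$.

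Given a network statistic $t$, write $T_s(x)=\Delta_st(x)$. This does not depend on $x_s$. We call its possible values *cells*, and set
$$N_k(x)=\sum_s\mathbf 1\{T_s(x)=k\},\qquad p_k(x)=\frac{N_k(x)}N,\qquad \nu_k=\mathbb EN_k(X),\qquad p_k=\frac{\nu_k}N.$$
Throughout, $X,X^{(1)},\dots,X^{(L)}$ are independent with law $q$. With $\widehat N_k=\sum_lN_k(X^{(l)})$, the look-up table and its population version are
$$\hat g(k)=\frac1{\widehat N_k}\sum_{l,s}X^{(l)}_s\mathbf 1\{T_s(X^{(l)})=k\},\qquad g(k)=\frac1{\nu_k}\sum_s\mathbb E\big[X_s\mathbf 1\{T_s(X)=k\}\big],$$
where $0/0=0$. Define
$$\mathrm{AgraSSt}(x)=D\big((\hat g(T_s(x)));x\big),\qquad \mathrm{gKSS}_t(x)=D\big((g(T_s(x)));x\big).$$

We call $t$ *locally sufficient* if $q_s=g(T_s)$ for all $s$. In that case $\mathrm{gKSS}_t=\mathrm{gKSS}$. In general the limit of AgraSSt is $\mathrm{gKSS}_t$, as in the appendix version of the theorem of Xu and Reinert (2022). All three statistics lie in $[0,\kappa]$, so error bounds pass to their squares at the cost of a factor $2\kappa$.

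An ERGM is specified by finitely many fixed connected graphs $H_i$, with $v_i$ vertices and $e_i$ edges, where $H_1$ is an edge. Its law is $q(x)\propto\exp(\sum_i\beta_it_i(x))$. Here $t_i(x)$ is the number of edge-preserving injections of $H_i$ into $x$, divided by $n(n-1)\cdots(n-v_i+3)$ when $v_i\ge3$. The high-temperature condition used by Xu and Reinert (2021, 2022), following Reinert and Ross (2019), is
$$\tfrac12\sum_i|\beta_i|e_i(e_i-1)<1.\tag{1}$$
The *E2ST model* is the ERGM built from an edge, a 2-star and a triangle.

## 3 The accuracy of AgraSSt

### 3.1 Arbitrary graph generators

Consistency needs no assumption on the generator. The upper bound below is elementary, and the lower bound shows that edge-exchangeability does not improve it.

**Theorem 3.1.**

*(a) For every $q$, $t$, $K$ and $x$, we have $\mathrm{AgraSSt}(x)\to\mathrm{gKSS}_t(x)$ almost surely as $L\to\infty$. For every $L\ge1$,*
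$$\mathbb E\big(\mathrm{AgraSSt}(x)-\mathrm{gKSS}_t(x)\big)^2\le\kappa^2\sum_{k:\,p_k>0}p_k(x)\min\Big(1,\frac8{Lp_k}\Big).$$
*In particular, with $M$ cells, $\mathbb E(\mathrm{AgraSSt}(X)-\mathrm{gKSS}_t(X))^2\le\kappa^2\min(1,8M/L)$.*

*(b) Let $4\le M\le N/2$. There are a statistic $t$ with at most $M$ cells and a kernel with $\kappa=1$ such that every estimator $\hat\tau=\hat\tau(X,X^{(1)},\dots,X^{(L)})$ satisfies*
$$\sup_q\mathbb E|\hat\tau-\mathrm{gKSS}(X)|\ge c\min\big(1,\sqrt{M/L}\big).$$
*Here $c>0$ is absolute. The supremum is over edge-exchangeable $q$ with full support for which $t$ is locally sufficient.*

### 3.2 Dense Gibbs generators

Theorem 3.1 treats each generated graph as one observation. For ERGMs each graph is worth about $N$ observations, although the cells of adjacent vertex pairs are strongly dependent.

For a nonempty set $A$ of vertex pairs, let $V(A)$ be the set of vertices it covers, and let $x_A=\prod_{s\in A}x_s$. We call $q$ a *dense Gibbs generator* with constants $(b,v)$ if
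$$q(x)\propto e^{\Psi(x)},\qquad \Psi(x)=\sum_{A:\,|V(A)|\le v}J_Ax_A,\qquad |J_A|\le b\,n^{2-|V(A)|}.$$
The coefficients may have either sign and need not have any symmetry. The class contains all ERGMs and their versions with bounded covariates. It also contains all models with independent edges whose probabilities are bounded away from 0 and 1.

From now on, $t$ consists of the numbers of 2-stars and triangles. For $s=\{i,j\}$ this gives
$$T_s(x)=(\deg_s,\operatorname{cod}_s)=\Big(\sum_{z\notin s}(x_{iz}+x_{jz}),\ \sum_{z\notin s}x_{iz}x_{jz}\Big).\tag{2}$$
There are at most $2n^2$ cells. We measure the failure of local sufficiency by
$$\alpha=\frac1N\sum_s\mathbb E|q_s(X)-g(T_s(X))|,$$
which vanishes for E2ST models.

**Theorem 3.2.**

*(a) Let $q$ be a dense Gibbs generator satisfying the Poincaré inequality*
$$\operatorname{Var}f(X)\le\Gamma\sum_s\mathbb E(\Delta_sf(X))^2\quad\text{for all }f.\tag{3}$$
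*There is $C=C(b,v,\Gamma)$ such that, for all $n$, all $L\ge1$ and all kernels,*
$$\mathbb E|\mathrm{AgraSSt}(X)-\mathrm{gKSS}(X)|\le C\kappa\Big\{\frac1{\sqrt{NL}}+\sum_k\min\Big(p_k,\frac1{NL}\Big)\Big\}+3\kappa\alpha.$$

*(b) For the kernel $K(x,y)=e(x)e(y)$, which has $\kappa=1$, every estimator $\hat\tau$ satisfies*
$$\mathbb E|\hat\tau-\mathrm{gKSS}(X)|\ge\frac1{64\sqrt{NL}}$$
*for some Bernoulli graph $G(n,p)$ with $p\in[1/2,5/8]$.*

The sum in (a) is at most $C/L$ for every such generator, so the estimation error tends to zero uniformly in $n$. Section 4 evaluates the bound for ERGMs.

### 3.3 Bounds at every temperature

At low temperature (3) can fail, and the generated graphs may miss the phase of the observed graph. The error is then controlled by a quantity computable from the data,
$$U(x)=\Big(\sum_k\frac{p_k(x)^2}{1+\widehat N_k}\Big)^{1/2}+\sum_k\frac{p_k(x)}{1+\widehat N_k}.$$

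**Theorem 3.3.** *For every $b>0$ there are $C,c_1,n_0>0$ such that the following holds. Let $q$ be an E2ST model with $\max_i|\beta_i|\le b$, and let $n\ge n_0$ and $1\le L\le e^{c_1n}$.*

*(a) For every graph $x$ and every $y>0$,*
$$\mathbb E\big[|\mathrm{AgraSSt}(x)-\mathrm{gKSS}(x)|\,\mathbf 1\{U(x)\le y\}\big]\le C\kappa y.$$

*(b) Put $\lambda=\log(nL)$ and let $0<\delta<1$. Suppose that $W$ fixed squares of side $\sqrt{n/\lambda}$ cover all the points $T_s(X)$ with probability at least $1-\delta$. If $L\ge2W/\delta$, then with probability at least $1-5\delta-e^{-c_1n}$,*
$$|\mathrm{AgraSSt}(X)-\mathrm{gKSS}(X)|\le\frac{C\kappa}{\delta^3}\Big(\sqrt{\frac W{NL}}+\frac{W^2}{\lambda nL}\Big).$$

The graph $x$ in (a) is arbitrary, so this part also applies under alternatives.

## 4 Applications

### 4.1 ERGMs with unknown subgraph statistics

The table based on (2) uses no knowledge of the graphs $H_i$ or of $\beta$. It nevertheless recovers the exact gKSS from one generated graph.

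**Corollary 4.1.** *For every ERGM satisfying (1) there is $C$ such that, for all $n$, $L$ and $K$,*
$$\mathbb E|\mathrm{AgraSSt}(X)-\mathrm{gKSS}(X)|\le C\kappa\Big(\frac1{\sqrt{NL}}+\frac{\log n}{nL}\Big)+3\kappa\alpha,\qquad \alpha\le\frac Cn.$$

With $L=1$ the error is therefore $O(\kappa\log n/n)$, which is within a logarithmic factor of Theorem 3.2(b). For E2ST models and $L\ge\log^2n$, the error has the optimal order $\kappa/\sqrt{NL}$.

### 4.2 Choosing the number of generated graphs

For $G(n,p)$ and the kernel of Theorem 3.2(b), we have $\mathrm{gKSS}(X)=|p-e(X)/N|$, which is of order $N^{-1/2}$. That lower bound shows that no estimator has negligible error on this scale when $L$ is bounded. The next result shows that a polylogarithmic number of graphs is enough.

**Corollary 4.2.** *Fix an E2ST model and let $n\to\infty$. Suppose that one of the following holds.*

*(i) Condition (1) is satisfied and $L/\log n\to\infty$.*

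*(ii) We have $\beta_2,\beta_3\ge0$, $L/\log^3n\to\infty$ and $L\le e^{c_1n}$, and the function*
$$p\mapsto\beta_1p+\beta_2p^2+\beta_3p^3-\tfrac12\{p\log p+(1-p)\log(1-p)\}\tag{4}$$
*has negative second derivative at each global maximiser.*

*Then, for any sequence of kernels with $\kappa>0$,*
$$\frac{\sqrt N}{\kappa}\,|\mathrm{AgraSSt}(X)-\mathrm{gKSS}(X)|\to0\quad\text{in probability}.$$

By Slutsky's theorem, any limit law for $\sqrt N(\mathrm{gKSS}(X)-\mu_n)/\kappa$, with any centring $\mu_n$, then also holds for AgraSSt. Case (ii) includes parameters with coexisting phases, where Glauber dynamics mixes exponentially slowly.

## 5 Discussions and future directions

The minimax rate is $\sqrt{M/L}$ for general generators. For high-temperature E2ST models with $L\ge\log^2n$ it is $(NL)^{-1/2}$. The look-up table attains both. Three questions remain open.

1. We do not know whether the logarithm in Corollary 4.1 is needed for small $L$.
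2. Theorem 3.3 holds for all parameters, but we have not bounded $W$ usefully at critical points or for strongly repulsive interactions.
3. The fast rates use the statistic (2) and dense graphs. Other statistics and sparse generators are covered only by Theorem 3.1.

## A Proofs

For a per-graph quantity $Z$, we write $\widehat Z$ for its sum over the $L$ generated graphs. Put
$$\Phi_k(x)=\frac1N\sum_s\mathbf 1\{T_s(x)=k\}\,\Delta_sK(x,\cdot).$$
The triangle inequality gives
$$|\mathrm{AgraSSt}(x)-\mathrm{gKSS}_t(x)|\le\Big\|\sum_k(\hat g(k)-g(k))\Phi_k(x)\Big\|,\qquad\|\Phi_k(x)\|\le\kappa p_k(x).\tag{5}$$

### A.1 Proof of Theorem 3.1

**Part (a).** If $p_k=0$, then $\hat g(k)=g(k)=0$ almost surely. Otherwise $\hat g(k)\to g(k)$ by the strong law of large numbers.

The variable $Z_k=\sum_s(X_s-g(k))\mathbf 1\{T_s=k\}$ has mean zero, and $|Z_k|\le N_k\le N$. Hence $Z_k$ and $N_k$ both have variance at most $N\nu_k$. When $\widehat N_k\ge1$ we have $\hat g(k)-g(k)=\widehat Z_k/\widehat N_k$. By Chebyshev's inequality,
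$$\mathbb E(\hat g(k)-g(k))^2\le\frac{4\,\mathbb E\widehat Z_k^2}{(L\nu_k)^2}+\mathbb P\Big(\widehat N_k<\frac{L\nu_k}2\Big)\le\frac8{Lp_k}.\tag{6}$$
The left side is also at most 1. Now apply (5) and Jensen's inequality with weights $p_k(x)$.

**Part (b).** We use Assouad's method. Let $m=\lfloor M/2\rfloor-1$ and $j_0=\lfloor N/2\rfloor-m$, so that $[j_0,j_0+2m]\subset[N/4,3N/4]$. Let $\psi(j)$ be the point of $[j_0-1,j_0+2m]$ nearest to $j$, and set $t(x)=\sum_{0\le j<e(x)}\psi(j)$. Then $T_s=\psi(e(x_{-s}))$ takes $2m+2\le M$ values.

Put $\delta=\min(1,\sqrt{m/L})$. For $\theta\in\{0,1\}^m$, let $q_\theta(x)\propto w_{e(x)}/\binom N{e(x)}$, where
$$w_{j_0+2i}=1\quad(0\le i\le m),\qquad w_{j_0+2i-1}=1+\delta\theta_i\quad(1\le i\le m).$$
Given $j$ other edges, the conditional odds of an edge are $\frac{w_{j+1}(j+1)}{w_j(N-j)}$. Define the remaining weights by setting these odds equal to $2$ for $j<j_0$ and to $1/2$ for $j\ge j_0+2m$.

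Each $q_\theta$ is edge-exchangeable with full support, and $t$ is locally sufficient for it. Outside $[j_0,j_0+2m]$ the weights at least halve at each step. Therefore $2m+1\le\sum_jw_j\le3m+3$.

Take $K(x,y)=(-1)^{e(x)+e(y)}/4$. Then $\kappa=1$ and $\mathrm{gKSS}(x)=N^{-1}\sum_s|q_s(x)-x_s|$. If $e(x)=j=j_0+2i-1$, each summand has the form
$$\frac1{1+(1+\delta\theta_i)R},\qquad R=\binom N{j\pm1}\Big/\binom Nj\in[1/3,3].$$
At such graphs, gKSS depends on $\theta$ only through $\theta_i$, and its two values differ by at least $c\delta$. The event $\{e(X)=j\}$ has probability at least $1/(3m+3)$. Given this event, the law of $X$ does not depend on $\theta$.

Changing $\theta_i$ from 0 to 1 gives a likelihood ratio proportional to $1+\delta\mathbf 1\{e(x)=j\}$. The corresponding $\chi^2$-divergence is at most $\delta^2/(2m+1)$. So the two laws of the generated sample have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$.

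Averaged over $\theta$, the error conditional on $e(X)=j$ is therefore at least $c\delta/4$. Summing over $i$ bounds the average risk below by $c\delta m/(4(3m+3))$. ∎

### A.2 Variance bounds for dense Gibbs generators

The argument has three steps. We first represent $q$ as a mixture in which many edges are independent fair coins. We then bound variances within a mixture component. Finally we use (3) to remove the conditioning. Only the last step restricts the temperature.

In this subsection $n$ is large, and constants depend only on $(b,v)$, and on $\Gamma$ where (3) is assumed. The symbol $\varepsilon$ denotes a quantity of the form $Ce^{-cn}$, and so absorbs powers of $n$.

Counting the sets $A$ by their number of vertices shows that, for every nonempty vertex set $V$,
$$\sum_{A:\,V(A)\supset V}|J_A|\le Cn^{2-|V|}.\tag{7}$$
Let $\ell_s=\Delta_s\Psi$, so that $q_s=1/(1+e^{-\ell_s})$. By (7), $c\le q_s\le1-c$. Also $|\Delta_r\ell_s|$ is at most $C/n$ for adjacent pairs $r,s$, and at most $C/n^2$ for disjoint pairs.

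#### Step 1: free pairs

We use the construction of Edwards and Sokal (1988). Let $J_A^-=\max(-J_A,0)$ and $h_A(x)=J_Ax_A+J_A^-$, so that $0\le h_A\le|J_A|$. Let $(E_A)$ be independent standard exponential variables, independent of $X$. Call $A$ *active* if $E_A<h_A(X)$.

Let $F$ be the set of pairs that lie in no active set. Let $\mathcal F$ be generated by the family of active sets and by $(X_s)_{s\notin F}$. A prime, as in $\mathbb E'$, denotes conditioning on $\mathcal F$. Put $\zeta_s=2X_s-1$ and $\gamma_s=\exp(\sum_{A\ni s}J_A^-)$, which is bounded by (7).

**Lemma A.1.**

*(i) Given $\mathcal F$, the variables $(X_s)_{s\in F}$ are independent fair coins.*

*(ii) $\mathbb E[\gamma_s\zeta_s\mathbf 1\{s\in F\}\mid X]=(X_s-q_s)/q_s$.*

*(iii) For some $c_0>0$, the following event $\Omega\in\mathcal F$ has probability at least $1-\varepsilon$: for all $i\ne j$, at least $c_0n$ vertices $z$ satisfy $\{i,z\},\{j,z\}\in F$.*

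The right side of (ii) is an exponentially weighted residual of the kind used by Vuffray et al. (2016).

*Proof.* (i) The probability that $X=x$ and that the active family is $\mathfrak a$ is proportional to $\prod_{A\in\mathfrak a}(e^{h_A(x)}-1)$. This does not involve the coordinates in $F$.

(ii) We have $\mathbb P(s\in F\mid X)=\exp(-\sum_{A\ni s}h_A(X))=\gamma_s^{-1}e^{-X_s\ell_s}$. Both sides of (ii) therefore equal $e^{-\ell_s}$ when $X_s=1$, and $-1$ when $X_s=0$.

(iii) Let $F_0\subset F$ consist of the pairs that lie in no $A$ with $E_A<|J_A|$. Fix $i\neq j$, and let $Z$ count the vertices $z$ with $\{i,z\},\{j,z\}\in F_0$. By (7), $\mathbb EZ\ge2c_0n$ for some $c_0>0$.

The variable $Z$ is a function of the independent indicators $\mathbf 1\{E_A<|J_A|\}$ for which $V(A)$ contains $i$ or $j$. Each of them changes $Z$ by at most $v$, and their means sum to at most $Cn$. The Doob martingale of $Z$ thus has increments at most $v$ and predictable quadratic variation at most $Cv^2n$. Freedman's inequality gives $\mathbb P(Z<c_0n)\le\varepsilon$. Take a union bound over $i,j$. ∎

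If each $u_s$ does not depend on $X_s$, then $\sum_{s\in F}\zeta_su_s$ has conditional mean zero, and the standard isometry for fair coins reads
$$\mathbb E'\Big(\sum_{s\in F}\zeta_su_s\Big)^2=\sum_{s\in F}\mathbb E'u_s^2+\frac14\sum_{s\ne r\in F}\mathbb E'[\Delta_ru_s\,\Delta_su_r].\tag{8}$$
Each cross term follows by averaging over $X_s$ and $X_r$.

#### Step 2: conditional variances

Let $s=\{i,j\}$, and let $V\supset s$ have at most four vertices. For $y\in\{0,1\}$ put
$$I_y=\{z\notin V:\ \{j,z\}\in F,\ X_{iz}=y\}.$$
Call $(i,j,V)$ *balanced* if $|I_0|,|I_1|\ge c_0n/4$. Given $\mathcal F$, this event depends only on $(X_{iz})_{z\notin V}$. On $\Omega$, Hoeffding's inequality shows that it fails with conditional probability at most $\varepsilon$.

Now condition also on all edge indicators except $(X_{jz})_{z\notin V}$. Then
$$T_s=\text{constant}+B_0\,(1,0)+B_1\,(1,1),$$
where $B_y\sim\mathrm{Bin}(|I_y|,1/2)$ are independent. Let $\varrho$ be this conditional mass function of $T_s$.

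**Lemma A.2.** *If $(i,j,V)$ is balanced, then:*

*(i) $\varrho(k)\le C/n$.*

*(ii) $|\varrho(k)-\varrho(k-\mathbf e)|\le Cn^{-1}(\varrho(k)+\varrho(k-\mathbf e))^{1/2}$ for $\mathbf e\in\{(1,0),(1,1)\}$.*

*(iii) If $1\le\lambda\le cn$ and $\|k-k'\|_\infty\le\sqrt{n/\lambda}$, then $\varrho(k)\le C\varrho(k')+e^{-8\lambda}$.*

*Proof.* In the lattice basis $(1,0),(1,1)$, the function $\varrho$ is a product of two binomial mass functions $\mathsf b_m$, each with $cn\le m\le n$. Part (i) follows from $\mathsf b_m\le Cm^{-1/2}$.

For (ii), we have
$$\mathsf b_m(y)+\mathsf b_m(y-1)=2\mathsf b_{m+1}(y),\qquad \mathsf b_m(y)-\mathsf b_m(y-1)=2\mathsf b_{m+1}(y)\frac{m+1-2y}{m+1}.$$
The Gaussian bound $\mathsf b_m(y)\le Cm^{-1/2}e^{-c(y-m/2)^2/m}$ gives $\mathsf b_{m+1}(y)(m+1-2y)^2\le C\sqrt m$. So the absolute difference is at most $Cm^{-3/4}$ times the square root of the sum. The other binomial factor is at most $Cn^{-1/4}$ times its own square root.

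For (iii), if either coordinate of $k$ in this basis is more than $2\sqrt{n\lambda}$ from its mean, then $\varrho(k)\le e^{-8\lambda}$ by Hoeffding's inequality. Otherwise we move from $k$ to $k'$ in $O(\sqrt{n/\lambda})$ lattice steps. Each step changes $\log\varrho$ by $O(\sqrt{\lambda/n})$, because $\mathsf b_m(y+1)/\mathsf b_m(y)=(m-y)/(y+1)$. ∎

We also need a weighted shift estimate. Let $Y_1,\dots,Y_m$ be independent fair coins with sum $B$, where $cn\le m\le n$. Suppose that $a=a(Y)$ satisfies $|a|\le C$ and $|\Delta_za|\le C/n$. Then, for every function $\psi$,
$$\big|\mathbb E[a\{\psi(B+1)-\psi(B)\}]\big|\le\frac C{\sqrt n}\big(\mathbb E\psi(B)^2+\mathbb E\psi(B+1)^2\big)^{1/2}.\tag{9}$$
To see this, flip $Y_z$ to obtain $\mathbb E[Y_za\psi(B)]=\mathbb E[(1-Y_z)(a+\Delta_za)\psi(B+1)]$. Summing over $z$ and rearranging gives
$$\frac m2\,\mathbb E[a\{\psi(B+1)-\psi(B)\}]=\mathbb E\Big[a\Big(B-\frac m2\Big)\{\psi(B)+\psi(B+1)\}\Big]+O\big(\mathbb E|\psi(B+1)|\big).$$
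Then (9) follows by Cauchy–Schwarz.

Define
$$S_k=\sum_s(X_s-q_s)\mathbf 1\{T_s=k\},\qquad S_k^*=\sum_{s\in F}\zeta_s\gamma_sq_s\mathbf 1\{T_s=k\},\qquad m_k=\mathbb E'N_k.$$
By Lemma A.1,
$$S_k=\mathbb E[S_k^*\mid X],\qquad\mathbb E'S_k^*=0,\qquad|S_k^*|\le CN_k.\tag{10}$$

Variance bounds for residual sums at all temperatures go back to Chatterjee (2007), who used slowly varying weights. In the next lemma the weight is an arbitrary function of $T_s$.

**Lemma A.3.** *On $\Omega$, for any vectors $\phi_k\in\mathcal H$,*
$$\mathbb E'\Big\|\sum_k\phi_kS_k^*\Big\|^2\le C\sum_k\|\phi_k\|^2(m_k+\varepsilon),\qquad \operatorname{Var}'N_k\le C(m_k+\varepsilon).$$

*Proof of the first bound.* By expanding in an orthonormal basis we may take $\phi(k)=\phi_k$ real. Put
$$a_s=\gamma_sq_s,\qquad u_s=a_s\phi(T_s),\qquad \sigma_s^2=\mathbb E'\phi(T_s)^2,$$
and apply (8). Fixing the value of one free coordinate increases a conditional second moment by a factor of at most 2; we use this repeatedly.

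The diagonal terms are at most $C\sigma_s^2$. If $r$ and $s$ are disjoint, then $\Delta_ru_s=(\Delta_ra_s)\phi(T_s)$, so the cross term is at most $Cn^{-4}\sigma_s\sigma_r$.

Now let $s=\{i,j\}$, $r=\{i,w\}$ and $V=\{i,j,w\}$. Let $a_s^w$ be $a_s$ evaluated after deleting all edges at $w$, and define $a_r^j$ in the same way. By (7), $|a_s-a_s^w|\le C/n$, and changing one edge changes $a_s^w$ by at most $C/n$. With
$$D_s=a_s^w\,\Delta_r\phi(T_s),\qquad D_r=a_r^j\,\Delta_s\phi(T_r),$$
we obtain
$$\mathbb E'[\Delta_ru_s\,\Delta_su_r]=\mathbb E'[D_sD_r]+O(\sigma_s\sigma_r/n).$$

Let $\mathcal G$ be generated by $\mathcal F$ and all edge indicators except $(X_{jz},X_{wz})_{z\notin V}$. Given $\mathcal G$, the variable $D_s$ depends only on the $X_{jz}$, and $D_r$ only on the $X_{wz}$. They are therefore conditionally independent.

Write $T_s^y=T_s(X^{(r,y)})$, so that $T_s^1=T_s^0+(1,X_{jw})$. Switching on a coin $X_{jz}$ with $z\in I_{X_{jw}}$ shifts $T_s^0$ by this same vector. If $(i,j,V)$ is balanced, apply (9) to these coins and average over the others. This gives
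$$|\mathbb E[D_s\mid\mathcal G]|\le\frac C{\sqrt n}\Big(\mathbb E\big[\phi(T_s^0)^2+\phi(T_s^1)^2\mid\mathcal G\big]\Big)^{1/2}.$$
The analogous bound holds for $D_r$ if $(i,w,V)$ is balanced. Both balance events belong to $\mathcal G$. By Cauchy–Schwarz,
$$|\mathbb E'[D_sD_r]|\le C\sigma_s\sigma_r/n+\varepsilon\max_k\phi(k)^2.$$
Each pair is adjacent to fewer than $2n$ others. So (8) is at most $C\sum_s\sigma_s^2+\varepsilon\sum_k\phi(k)^2$. Finally, $\sum_s\sigma_s^2=\sum_k\phi(k)^2m_k$.

*Proof of the second bound.* Put $\chi_s=\mathbf 1\{T_s=k\}$ and $\pi_s=\mathbb E'\chi_s$. The variances of the $\chi_s$ sum to at most $m_k$.

For $s=\{i,j\}$ and $r=\{i,w\}$, take $V=s\cup r$. Then $\chi_r$ does not depend on $(X_{jz})_{z\notin V}$. Lemma A.2(i) gives $\mathbb E'\chi_s\chi_r\le C\pi_r/n+\varepsilon$. Adjacent pairs therefore contribute at most $Cm_k+\varepsilon$.

For disjoint $s,r$, take $V=s\cup r$, and let $Y$ consist of the four indicators between $s$ and $r$. Given $\mathcal F$ and $Y$, the variables $\chi_s$ and $\chi_r$ are independent. Their conditional covariance thus equals that of $\psi_s(Y)=\mathbb E'[\chi_s\mid Y]$ and $\psi_r(Y)$.

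Every possible value of $Y$ has conditional probability at least $1/16$, so $\psi_s\le16\pi_s$. Flipping a free coordinate of $Y$ shifts $T_s$ by $\pm(1,0)$ or $\pm(1,1)$. By Lemma A.2(ii) and Jensen's inequality, the oscillation of $\psi_s$ is at most $Cn^{-1}\sqrt{\pi_s}+\varepsilon$. Disjoint pairs therefore contribute at most
$$Cn^{-2}\Big(\sum_s\sqrt{\pi_s}\Big)^2+\varepsilon\le Cm_k+\varepsilon.\qquad∎$$

#### Step 3: removing the conditioning

Resampling the free pairs is a version of the isolated-vertices dynamics of Blanca et al. (2019). The next lemma transfers the spectral gap of Glauber dynamics to it. Ullrich (2011) proved a comparison of this kind for Potts models of bounded degree. Our proof uses a Bochner identity in the style of Boudou et al. (2006).

**Lemma A.4.** *Under (3), $\operatorname{Var}f(X)\le C\,\mathbb E\operatorname{Var}'f(X)$ for every $f$.*

*Proof.* Assume $\mathbb Ef=0$. Let $\xi_s=(X_s-q_s)/q_s$ and $\mathcal Lh=\sum_s\xi_s\Delta_sh$. Conditioning on $X_{-s}$ gives
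$$\mathbb E[h_1\mathcal Lh_2]=\sum_s\mathbb E[(1-q_s)\Delta_sh_1\Delta_sh_2].$$
So $\mathcal L$ is self-adjoint, and its kernel consists of the constants. Hence there is $h$ with $\mathcal Lh=f$. Put $u_s=\Delta_sh$. By (3),
$$c\sum_s\mathbb Eu_s^2\le\mathbb E[hf]\le\Big(\Gamma\sum_s\mathbb Eu_s^2\Big)^{1/2}(\mathbb Ef^2)^{1/2},$$
and so $\sum_s\mathbb Eu_s^2\le C\,\mathbb Ef^2$.

Fix $s\ne r$ and condition on all other coordinates. Let $w_{00}\ge c$ be the conditional probability that $X_s=X_r=0$. Summing over the four values of $(X_s,X_r)$ shows that the conditional mean of $\xi_s\xi_ru_su_r$ is
$$w_{00}\Big\{(\Delta_s\Delta_rh)^2+(e^{-\Delta_r\ell_s}-1)\,u_s(X^{(r,1)})\,u_r(X^{(s,1)})\Big\}.$$
The symmetric matrix $(\max_x|\Delta_r\ell_s|)$ has bounded row sums, and $\mathbb Eu_s(X^{(r,1)})^2\le C\,\mathbb Eu_s^2$. Expanding $\mathbb E(\mathcal Lh)^2$ and dropping the nonnegative diagonal terms yields
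$$\mathbb Ef^2\ge c\sum_{s\ne r}\mathbb E(\Delta_s\Delta_rh)^2-C\sum_s\mathbb Eu_s^2.$$
Thus $\sum_{s\ne r}\mathbb E(\Delta_s\Delta_rh)^2\le C\,\mathbb Ef^2$.

Let $G=\sum_{s\in F}\gamma_s\zeta_su_s$. By Lemma A.1, $\mathbb E[G\mid X]=f$ and $\mathbb E'G=0$. By (8) and the two bounds just proved, $\mathbb EG^2\le C\,\mathbb Ef^2$. Therefore
$$\mathbb Ef^2=\mathbb E[fG]=\mathbb E[(f-\mathbb E'f)G]\le(\mathbb E\operatorname{Var}'f)^{1/2}(C\,\mathbb Ef^2)^{1/2}.\qquad∎$$

### A.3 Proof of Theorem 3.2

**Part (a).** First, $\mathbb E|\mathrm{gKSS}_t(X)-\mathrm{gKSS}(X)|\le\kappa\alpha$. For bounded $n$ the claim now follows from Theorem 3.1(a), so let $n$ be large. Combining (10) with Lemmas A.1(iii), A.3 and A.4 gives
$$\mathbb E\Big\|\sum_k\phi_kS_k\Big\|^2\le C\sum_k\|\phi_k\|^2(\nu_k+\varepsilon),\qquad\operatorname{Var}N_k\le C(\nu_k+\varepsilon).\tag{11}$$
Fix this value of $\varepsilon$. Call a cell *heavy* if $\nu_k\ge\max(1/L,\varepsilon)$. We bound the expectation of (5) at $x=X$ in three parts.

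*Cells that are not heavy.* A cell with $\nu_k<1/L$ contributes at most $\kappa p_k=\kappa\min(p_k,1/(NL))$. By (6), the cells with $\nu_k<\varepsilon$ together contribute at most
$$2n^2\kappa\sqrt{8\varepsilon/(NL)}\le C\kappa/\sqrt{NL}.$$

*The linear term.* For heavy $k$, write
$$\hat g(k)-g(k)=\frac{\widehat S_k}{L\nu_k}+\rho_k.$$
Condition on $X$ and use the independence of the generated graphs. By (11),
$$\mathbb E\Big\|\sum_{k\text{ heavy}}\frac{\widehat S_k\,\Phi_k(X)}{L\nu_k}\Big\|^2\le\frac{C\kappa^2}{N^2L}\sum_{k\text{ heavy}}\frac{\mathbb EN_k^2}{\nu_k}\le\frac{C\kappa^2}{N^2L}\sum_k(\nu_k+1)\le\frac{C\kappa^2}{NL}.$$
The last step uses $\sum_k\nu_k=N$ and the bound $2n^2$ on the number of cells.

*The remainder.* Let $R_k=\sum_s(q_s-g(k))\mathbf 1\{T_s=k\}$, so that $\sum_k\mathbb E|R_k|\le N\alpha$. When $\widehat N_k\ge1$ we have $\hat g(k)-g(k)=(\widehat S_k+\widehat R_k)/\widehat N_k$. Since $|\widehat S_k|\le\widehat N_k$,
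$$|\rho_k|\le\frac{2|\widehat S_k|\,|\widehat N_k-L\nu_k|}{(L\nu_k)^2}+\frac{2|\widehat R_k|}{L\nu_k}+\frac32\,\mathbf 1\Big\{\widehat N_k<\frac{L\nu_k}2\Big\}.$$
By (11), Cauchy–Schwarz and Chebyshev's inequality,
$$\mathbb E|\rho_k|\le\frac C{L\nu_k}+\frac{2\,\mathbb E|R_k|}{\nu_k}.$$
As $X$ is independent of $\rho_k$, the remainders contribute at most
$$\kappa\sum_{k\text{ heavy}}p_k\,\mathbb E|\rho_k|\le C\kappa\sum_{k\text{ heavy}}\frac1{NL}+2\kappa\alpha.$$
For heavy cells, $1/(NL)=\min(p_k,1/(NL))$. Adding the contributions proves (a).

**Part (b).** Under $G(n,p)$ we have $\mathrm{gKSS}(x)=|p-e(x)/N|$. Compare $p=1/2$ with $p=1/2+\delta$, where $\delta=1/(8\sqrt{NL})$. The joint laws of all $L+1$ graphs have Kullback–Leibler divergence at most $4(L+1)N\delta^2\le1/8$. Their total variation distance is thus at most $1/4$.

On the event $\{e(X)\le N/2\}$ the two targets differ by $\delta$. This event has probability at least $1/2$ when $p=1/2$. The two risks therefore sum to at least $\delta/4$, so one of them is at least $\delta/8$. ∎

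### A.4 Proof of Theorem 3.3

Carry out the construction of Step 1 independently for each graph. A prime now denotes conditioning on all the resulting $\sigma$-fields. Let $\Omega^*$ be the event that $\Omega$ holds for every graph, so that its complement has probability at most $(L+1)\varepsilon$. Choose $c_1$ small and $n_0$ large enough that $4NL^2\varepsilon\le e^{-c_1n}$ and that Lemma A.2(iii) applies with $\lambda=\log(nL)$.

Put $\tilde\nu_k=\mathbb E'\widehat N_k$. On $\Omega^*$, Lemma A.3 and conditional independence give
$$\mathbb E'\Big\|\sum_k\phi_k\widehat S_k^*\Big\|^2\le C\sum_k\|\phi_k\|^2(1+\tilde\nu_k),\qquad\operatorname{Var}'\widehat N_k\le C(1+\tilde\nu_k).\tag{12}$$

**Part (a).** Let $\mathcal E=\{U(x)\le y\}$. Since $U(x)\ge1/(1+NL)$, we may assume $y\ge1/(1+NL)$. On $\mathcal E$, the cells with $\widehat N_k=0$ contribute at most $\kappa y$ to (5). For the other cells, local sufficiency gives $\hat g(k)-g(k)=\widehat S_k/\widehat N_k$.

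Both $\mathcal E$ and the $\widehat N_k$ are functions of the generated graphs. By (10) and Jensen's inequality, it suffices to bound $\mathbb E[\mathbf 1_{\mathcal E}Y]$, where
$$Y=\Big\|\sum_k\Phi_k(x)\,\widehat S_k^*/\widehat N_k\Big\|\le C\kappa.$$
The complement of $\Omega^*$ contributes at most $C\kappa(L+1)\varepsilon\le C\kappa y$.

Work on $\Omega^*$, and suppose that $\theta=\mathbb P'(\mathcal E)>0$. Put $\mu_k=\max(\tilde\nu_k,1/\theta)$. By (12) and Cauchy–Schwarz,
$$\mathbb E'[1+\widehat N_k\mid\mathcal E]\le1+\tilde\nu_k+\sqrt{C(1+\tilde\nu_k)/\theta}\le C\mu_k.$$
Jensen's inequality gives $\mathbb E'[(1+\widehat N_k)^{-1}\mid\mathcal E]\ge c/\mu_k$. The definition of $\mathcal E$ then implies
$$\sum_k\frac{p_k(x)^2}{\mu_k}\le Cy^2,\qquad\sum_k\frac{p_k(x)}{\mu_k}\le Cy.\tag{13}$$

A cell with $\tilde\nu_k<1/\theta$ contributes at most $C\kappa\theta p_k(x)=C\kappa p_k(x)/\mu_k$ to $\mathbb E'[\mathbf 1_{\mathcal E}Y]$. For the other cells, $\mu_k=\tilde\nu_k\ge1$ and
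$$\Big|\frac{\widehat S_k^*}{\widehat N_k}-\frac{\widehat S_k^*}{\tilde\nu_k}\Big|\le\frac{2|\widehat S_k^*|\,|\widehat N_k-\tilde\nu_k|}{\tilde\nu_k^2}+C\,\mathbf 1\Big\{\widehat N_k<\frac{\tilde\nu_k}2\Big\}.$$
By (12), the right side has conditional mean at most $C/\mu_k$. Also by (12), the sum over these cells satisfies
$$\mathbb E'\Big\|\sum_k\Phi_k(x)\widehat S_k^*/\tilde\nu_k\Big\|^2\le C\kappa^2\sum_kp_k(x)^2/\mu_k.$$
Together with (13), these bounds give $\mathbb E'[\mathbf 1_{\mathcal E}Y]\le C\kappa y$.

**Part (b).** Write $X^{(0)}=X$ and $m_k^{(l)}=\mathbb E'N_k(X^{(l)})$. On $\Omega^*$, Lemma A.2(iii) gives
$$m_k^{(l)}\le Cm_{k'}^{(l)}+N(nL)^{-8}+\varepsilon\le Cm_{k'}^{(l)}+1/L\tag{14}$$
whenever $k$ and $k'$ lie in the same square.

Let $\Lambda=W/\delta$, so that $\Lambda\le L/2$. For one of the squares, let $M_l$ be the maximum of $m_k^{(l)}$ over that square. The variables $M_0,\dots,M_L$ are exchangeable, so $M_0/\sum_{l=0}^LM_l$ has mean at most $1/(L+1)$. By Markov's inequality, with probability at least $1-1/\Lambda$ this ratio is at most $\Lambda/(L+1)$. In that case
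$$M_0\le\frac{2\Lambda}L\sum_{l=1}^LM_l.$$
With probability at least $1-\delta$, this holds for all $W$ squares.

Let $\mathcal K$ be the set of cells covered by the squares, so that $|\mathcal K|\le\min(2n^2,4Wn/\lambda)$. On the event just described and on $\Omega^*$, (14) gives
$$m_k^{(0)}\le\frac{C\Lambda}L(1+\tilde\nu_k)\qquad(k\in\mathcal K).$$
By (12) and Chebyshev's inequality, $\mathbb E'(1+\widehat N_k)^{-1}\le C/(1+\tilde\nu_k)$. By Lemma A.3,
$$\mathbb E'N_k(X)^2\le(m_k^{(0)})^2+C(m_k^{(0)}+1/L).$$
Since $N_k(X)$ and $\widehat N_k$ are conditionally independent,
$$\mathbb E'\sum_{k\in\mathcal K}\frac{p_k(X)^2}{1+\widehat N_k}\le\frac{C\Lambda}{N^2L}\sum_{k\in\mathcal K}(m_k^{(0)}+1)\le\frac{C\Lambda}{NL},\qquad \mathbb E'\sum_{k\in\mathcal K}\frac{p_k(X)}{1+\widehat N_k}\le\frac{C\Lambda|\mathcal K|}{NL}.$$
Apply Markov's inequality to both sums and use the covering assumption. With probability at least $1-4\delta-e^{-c_1n}$,
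$$U(X)\le y:=\frac C{\delta^2}\Big(\sqrt{\frac W{NL}}+\frac{W^2}{\lambda nL}\Big).$$
Finally, apply part (a) conditionally on $X$. By Markov's inequality, the probability that $U(X)\le y$ and the error exceeds $C\kappa y/\delta$ is at most $\delta$. ∎

### A.5 Proof of Corollary 4.1

We use two known consequences of Dobrushin's condition. Suppose that the matrix $(\max_x|\Delta_rq_s|)$ has row and column sums at most a constant smaller than 1. Then (3) holds (Wu, 2006). Moreover (Külske, 2003),
$$\mathbb P(|f-\mathbb Ef|>y)\le2\exp\Big(-\frac{cy^2}{\sum_r\max_x|\Delta_rf|^2}\Big).\tag{15}$$
Here $\Gamma$ and $c$ depend only on that constant.

For an ERGM, $|\Delta_rq_s|\le\frac14\sum_{A\ni r,s}|J_A|$ when $r\ne s$. This bound is symmetric in $r$ and $s$. The copies of $H_i$ containing $s$ contribute at most $2e_i|\beta_i|$ to $\sum_{A\ni s}|J_A|$, and each has $e_i-1$ other edges. The row and column sums are therefore at most the left side of (1).

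*The sum over cells.* By symmetry, $\mathbb ET_s$ does not depend on $s$. By (15), the cells farther than $C\sqrt{n\log(nL)}$ from this point have total mass at most $1/(nL)$. There are $O(n\log(nL))$ other cells. Thus
$$\sum_k\min\Big(p_k,\frac1{NL}\Big)\le\frac{C\log(nL)}{nL}\le C\Big(\frac{\log n}{nL}+\frac1{\sqrt{NL}}\Big).$$

*The bound on $\alpha$.* For $s=\{i,j\}$ and $r=\{i,w\}$, write
$$\Delta_r\ell_s=P_r+x_{jw}Q_r,$$
where $P_r$ and $Q_r$ do not depend on the pairs inside $\{i,j,w\}$. By (7), changing a pair with one vertex in this triple changes $P_r$ and $Q_r$ by $O(n^{-2})$. Changing a pair disjoint from the triple changes them by $O(n^{-3})$. By (3), both have variance $O(n^{-3})$. By symmetry, their means $\bar P,\bar Q$ do not depend on the adjacent pairs $s,r$.

Let $f_s=\ell_s-\bar P\deg_s-\bar Q\operatorname{cod}_s$. For adjacent $r$ as above,
$$\Delta_rf_s=(P_r-\bar P)+x_{jw}(Q_r-\bar Q).$$
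For disjoint $r$ we have $|\Delta_rf_s|\le Cn^{-2}$. A second use of (3) gives
$$\operatorname{Var}f_s\le C(n\cdot n^{-3}+n^2\cdot n^{-4})\le Cn^{-2}.$$
So $\ell_s$ is within $C/n$ in $L^2$ of an affine function of $T_s$, and this function is the same for all $s$. As the logistic function is Lipschitz, $q_s$ is also within $C/n$ of a common function of $T_s$.

For a uniformly random pair $S$, we have $g(T_S)=\mathbb E[q_S\mid T_S]$, which is the best such approximation in $L^2$. Hence $\alpha\le C/n$. The corollary now follows from Theorem 3.2(a). ∎

### A.6 Proof of Corollary 4.2

Case (i) is Corollary 4.1 with $\alpha=0$.

For case (ii) we use two known results for ERGMs with nonnegative interaction parameters.

- The function (4) has finitely many global maximisers. With probability tending to one, $X$ lies within any fixed cut distance of one of the corresponding constant graphons (Chatterjee and Diaconis, 2013).
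- Let $\mu$ be the ERGM conditioned on a sufficiently small cut ball around a global maximiser with negative second derivative. Let $f$ depend on $2(n-2)$ pairs and change by at most 1 when any one of them is flipped. Then $\mu(|f-\mathbb E_\mu f|>y)\le Ce^{-cy^2/n}+Ce^{-cn}$ for $y\le n^{2/3}$. This is a special case of Theorem 5.1 of Winstein (2025).

Counting homomorphisms instead of injections only shifts $\beta_1$ by $\beta_2/n$. Theorem 3.3 is uniform over bounded $\beta$, so it applies under either convention.

Apply the second result to both coordinates of each $T_s$, with $y=C\sqrt{n\log n}$. By symmetry, $\mathbb E_\mu T_s$ does not depend on $s$. A union bound shows that, with probability tending to one, all the $T_s(X)$ lie within $C\sqrt{n\log n}$ of a bounded number of fixed points.

For each fixed $\delta$, the covering assumption of Theorem 3.3(b) therefore holds for large $n$ with $W\le C\lambda\log n$. Since $L/\log^3n\to\infty$, both $W/L$ and $W^2/(\lambda L)$ tend to zero. The bound in Theorem 3.3(b) is then $o(\kappa/\sqrt N)$. As $\delta$ is arbitrary, the claim follows. ∎
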